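# Threshold adaptation sorts weak inputs into critical spike sequences in slowly driven all-to-all networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative threshold adaptation holds weakly driven neurons at a common firing rate. Weak inputs have been proposed to survive in spike patterns instead. We identify such a code and prove that it forms by itself. We study the stochastic integrate-and-fire network of Girardi-Schappo, Maler and Longtin in the limit of slow threshold recovery and slow membrane leak. Excitation is all-to-all and too weak in total to overcome the reset, so activity consists of separate avalanches. The $N$ cells share their adaptation parameters and receive weak Poisson inputs of distinct rates. The threshold increment per spike is small, depending on the network and the stimulus.

Suppose that one further cell is driven strongly enough and that its synapses are at least as strong as the others. Then, whatever the remaining positive weights, the thresholds approach a critical ladder on which each spike just suffices to recruit the next cell. Avalanches started by the strongly driven cell fire the others in increasing order of input, with a failure probability exponentially small in the inverse increment. With equal weights no strongly driven cell is needed: for evenly spread inputs, the ladder forms on all but a number of cells independent of $N$. In both cases the firing order in one complete avalanche carries asymptotically all $\log N!$ nats of the input ranking. With constant thresholds, in the same limit, it carries at most $\log(N+1)$.

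Excitable networks respond best to weak stimuli at a critical coupling (Kinouchi & Copelli, 2006). Recent work has measured this benefit for a single stimulus intensity, under finite observation times (Azizpour *et al.*, 2026) and local readouts (Wang *et al.*, 2026). Models that approach criticality without tuning generally adapt their synapses or gains (Levina *et al.*, 2007; Zierenberg *et al.*, 2018; Kinouchi *et al.*, 2020).

Girardi-Schappo, Maler and Longtin (2025), hereafter GML, asked what threshold adaptation does alone. Their simulations and mean-field theory show that the mean rate ignores weak inputs while its variance does not. They proposed that adaptive networks encode weak stimuli in spatial patterns, independently of the synaptic strengths, and that this helps to separate similar inputs. However, their stimulus is uniform and they identify a pattern with its number of spikes. This leaves open which patterns arise and what they encode. They also concluded that the critical point does not attract their dynamics, because the coupling stays a free parameter.

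Can thresholds alone build a pattern code for a spatially structured weak stimulus? Here we prove that they can, in a slowly driven regime of the same equations. The network sorts its inputs. Small differences in input rate spread the thresholds over the whole range of the recurrent drive, and the spreading stops exactly where propagation becomes marginal. Criticality is thus reached without changing any synapse. The resulting firing sequence is a rank-order code (Thorpe & Gautrais, 1998) whose order does not depend on the weights.

## *Results*

Cell $i$ receives a synapse of weight $w_{ij}>0$ from every other cell $j$. The resting potential is 1 and the reset potential is 0. Throughout, we assume $\sum_j w_{ij}<1$ and initial thresholds $\theta_i\in[1,2]$. All cells have the same threshold increment $u$, and we write $b=\log(1+u)$. Rates are measured in units of the set point of the adaptation rule. Logarithms are natural.

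When threshold recovery and membrane leak are slow, the GML equations reduce to the following **avalanche process** (Proposition 5 in Methods).

1. Between avalanches, $\log\theta_i$ decreases at speed $b$.
2. Cell $i$ *seeds* an avalanche at each point of its own independent Poisson input, of rate $\lambda_i$. It also seeds one spontaneously if $\theta_i$ reaches 1.
3. Once a set $S$ has fired, a cell $i\notin S$ is *eligible* if $\theta_i<1+\sum_{j\in S}w_{ij}$. Eligible cells are *recruited* until none is left. Their timing is decided by randomness unrelated to the stimulus and does not affect the final set.
4. The threshold of every cell that fired is then multiplied by $e^b$.

All results in this section concern this process.

### A. Firing rates are blind to weak inputs

**Proposition 1.** *Almost surely, the long-run firing rate of cell $i$ is $\max(\lambda_i,1)$.*

This is the usual consequence of integral feedback. Inputs above the set point are rate coded, and inputs below it leave no trace in the rate. We call them *strong* and *weak*.

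We label the weakly driven cells so that
$$0\le\lambda_1<\lambda_2<\dots<\lambda_N\le\tfrac12,\qquad N\ge2,$$
and define the smallest gap and the contrast by
$$\Delta=\min_k(\lambda_{k+1}-\lambda_k),\qquad \varepsilon=\Delta/\lambda_N .$$
An avalanche is *complete* if it contains all the cells $1,\dots,N$.

### B. Threshold adaptation sorts weak inputs for arbitrary positive weights

Add a cell 0 with a strong input of rate $\nu$, and let $w$ be the smallest weight in the network. Define the *critical ladder*
$$\theta_k^*=1+\sum_{j=0}^{k-1}w_{kj},\qquad k=1,\dots,N. \tag{1}$$
On this ladder, the spikes of cells $0,\dots,k-1$ bring cell $k$ exactly to threshold.

**Theorem 2.** *Assume $w_{i0}\ge w_{ij}$ for all distinct $i,j\ge1$, and $\nu\ge16N/\varepsilon$. Fix $\sigma\in(0,1]$ and put*
$$h=\frac{\sigma w}{32Nb},\qquad T=\frac{160N}{wb\Delta},\qquad p=6N^2\lambda_NT\,e^{-\varepsilon h/4}+3\nu T\,e^{-\nu h/4}.$$
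*Suppose $h\ge1$. For every $t\ge T$, the following hold throughout $[t,t+T]$ with probability at least $1-p$.*

*(a) $|\theta_k-\theta_k^*|\le\sigma w$ for all $k\ge1$.*

*(b) Every avalanche seeded by cell 0 recruits the cells $1,2,\dots,k$, one at a time and in this order, for some $k\ge0$. At least one of these avalanches is complete.*

The weights need not be symmetric or related to the stimulus. The bound $p$ is exponentially small in $1/u$ and does not deteriorate with time.

Part (a) says that the network is critical in the following sense. Freeze the thresholds and multiply all weights by $g$. If $g<1-\sigma$, a spike of cell 0 recruits nobody. If $g>1+\sigma$, it recruits all $N$ cells. The existing coupling therefore sits at the transition, to a precision that tends to zero with $u$.

The code also obeys Weber's law. Since $\lambda_NT=160N/(wb\varepsilon)$, the first term of $p$ depends on the stimulus only through its contrast. Dimming all weak inputs by a common factor lengthens $T$, but $p$ stays small until the rates are exponentially small in $\nu h$.

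### C. With equal weights, no strongly driven cell is needed

Now take the homogeneous network, with cells $1,\dots,N$ only and $w_{ij}=w=J/N$ for any $J\in(0,1)$. Every input is weak.

**Theorem 3.** *Assume*
$$\lambda_N\le2\lambda_1,\qquad (N-1)\lambda_1\ge2,\qquad \lambda_k-\lambda_1\le \frac{k}{8N}\ \text{ for all }k. \tag{2}$$
*Let $K$ be the number of cells with $\lambda_k<\lambda_1+100/N$, and suppose $K<N$. There is a constant $T'$, independent of $u$, such that for every $\sigma\in(0,1)$ the following hold throughout $[t,t+1/b]$ with probability tending to 1 as $u\to0$, uniformly in $t\ge T'/b$.*

*(a) $|\theta_k-1-(k-1)w|\le\sigma w$ for all $k>K$.*

*(b) A cell $k>K$ is recruited only after at least $k-1$ spikes. If $k$ also exceeds the index of the seed, these are exactly the spikes of cells $1,\dots,k-1$. At least one avalanche is complete.*

For example, let the rates be evenly spaced in a fixed interval $[\lambda,\lambda']$ with $\lambda<\lambda'\le\min(2\lambda,1/4)$. Then (2) holds for all large $N$, and $K\le1+100/(\lambda'-\lambda)$, independently of $N$ and $J$.

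### D. The code is optimal in information, variance and speed

**Corollary 4.**

*(a) Assign the weak rates to the cells by a uniformly random permutation. Observe only the firing order in the first complete avalanche after time $t$ (the first seeded by cell 0, in the setting of Theorem 2). Its mutual information with the permutation is at least*
$$(1-p)\log N!-\log2\quad\text{under Theorem 2,}$$
$$\log N!-\log\big(2^{N+1}N\,K!\big)-o(1)\quad\text{under Theorem 3, as }u\to0.$$
*In the avalanche process with any constant thresholds above 1, it is at most $\log(N+1)$.*

*(b) On the event of Theorem 2, consider the patterns of the avalanches seeded by cell 0. Among all equally long lists of patterns with the same number of spikes per cell, they maximize the variance of every linear readout with nonnegative coefficients. As $u\to0$, the pattern $\{1,\dots,k\}$ occurs at a rate within $N\lambda_N/\nu+o(1)$ of $\lambda_{k+1}-\lambda_k$, in probability. Here $1\le k\le N$ and $\lambda_{N+1}=1$.*

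*(c) An observer of all the input spikes who must find every ranking with error probability at most $q$ needs time at least $\lambda_1\Delta^{-2}\log(1/4q)$. Under the assumptions of Theorem 2, for small $q$ and a suitable $u$, the network needs at most $C(N/w)^2\lambda_N\Delta^{-2}\log(1/q)$, where $C$ is an absolute constant.*

No ordering of $N$ spikes can carry more than $\log N!$. By (b), the avalanche sizes also convey the input values. By (c), the dependence of the sorting time on the gap and on the error probability cannot be improved, for a fixed network and bounded $\lambda_N/\lambda_1$.

## *Discussion*

### A. A mechanism for sorting and criticality

Two cells that join the same avalanches differ only by their input spikes. The difference of their log-thresholds is then a running difference of input counts, as in a cumulative-sum test (Page, 1954). It grows until the more strongly driven cell can miss an avalanche that contains the other. That requires propagation between them to be marginal. Equal firing rates therefore force the network to be marginal at every step. A testable consequence is that the cell with the *weakest* sustained input fires *first*, opposite to the usual latency code (Hopfield, 1995).

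The ladder $0,1,2,\dots$ is the classical example of a fragile threshold cascade (Granovetter, 1978). Here it is an attractor, in the spirit of the minimally stable states of Tang *et al.* (1987). Weak heterogeneity is known to break synchrony in pulse-coupled oscillators (Tsodyks *et al.*, 1993), and adaptive thresholds give scale-free cascades in a feed-forward chain (Martinez-Saito, 2022). Firing sequences have been obtained from synaptic plasticity (Fiete *et al.*, 2010; Shao *et al.*, 2026), from threshold adaptation on structured connectivity (Itskov *et al.*, 2011), and from heterogeneous topology (Bauermeister *et al.*, 2018). Those sequences depend on the wiring. In Theorem 2 the thresholds cancel the wiring, and the stimulus alone sets the order.

### B. The scope of the results

The theorems do not cover the parameters simulated by GML, namely a memoryless membrane, $u=0.1$ and a uniform stimulus. They also differ from that setting, and from real circuits, in four ways.

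- The membrane must sum its inputs during an avalanche. The transfer to the original equations holds over arbitrary finite horizons, without a rate of convergence.
- The threshold increment must be small compared with a single synapse.
- Connectivity must be all-to-all and the set points equal. Unequal set points would be confounded with the stimulus.
- Criticality means marginal propagation. By Corollary 4(b), the distribution of avalanche sizes follows the stimulus and need not be a power law.

## *Methods*

### A. The stochastic model and its avalanche limit

The GML equations, with bias $1-\mu$ so that the resting potential is 1, are
$$V_i(n+1)=\Big[1-\mu+\mu V_i(n)+\sum_{j\ne i}w_{ij}X_j(n)\Big]\,[1-X_i(n)],$$
$$\theta_i(n+1)=\theta_i(n)\,[1-1/\tau+uX_i(n)].$$
Here $X_i(n)=1$ if the cell receives an input at step $n$, which has probability $1-e^{-r_i}$. Otherwise it fires with probability $\min\{1,\Gamma(V_i(n)-\theta_i(n))_+\}$, where $\Gamma>0$. We take $V_i(0)=1$.

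Put $b_\tau=\log(1+u/(1-1/\tau))$ and $\rho^*=-\log(1-1/\tau)/b_\tau$. Then
$$\log\theta_i(n)=\log\theta_i(0)+b_\tau\Big(\sum_{m<n}X_i(m)-\rho^*n\Big). \tag{3}$$
Thus $\rho^*$ is the set point. We write $r_i=\lambda_i\rho^*$, use the time $t=\rho^*n$, and drive both models with the same Poisson processes.

In the avalanche process, let $z_i=(\log\theta_i)/b$ and let $n_i(t)$ count the spikes of cell $i$. Then
$$z_i(t)=z_i(0)-t+n_i(t)\ge0. \tag{4}$$

**Proposition 5.** *Fix the weights, $\Gamma$, $u$, the $\lambda_i$, an integer $R$ and $\zeta>0$. With probability tending to 1 as $\tau\to\infty$ and then $\mu\to1$, the first $R$ bursts of the network consist of the same cells as the first $R$ avalanches. Each of these cells fires once, within time $\zeta$ of the avalanche. In a burst seeded by an input, a cell is recruited only after earlier spikes have made it eligible.*

*Proof.* By (4), spontaneous seeds occur only at times in $z_i(0)+\mathbb Z$. Almost surely, then, avalanches are locally finite and no input coincides with another seed. By bounded convergence we may fix such input times.

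Let $\kappa>0$ be smaller than every positive value of $1+\sum_{j\in S}w_{ij}-\theta_i$ at the first $R$ avalanches. Choose $B$ so large that a cell held $\kappa/2$ above threshold fires within $B$ steps, except with arbitrarily small probability. Let $B'$ be $B$ times the number of cells, and take $\mu$ with
$$\mu^{B'}>\max\Big\{1-\kappa/4,\ \max_i\sum_jw_{ij}\Big\}.$$
Below, $o(1)$ refers to $\tau\to\infty$.

Suppose that the earlier bursts matched. By (3), the thresholds are within $o(1)$ of those of the avalanche process. By the time of the next seed, all potentials have relaxed to $1+o(1)$. An input starts a burst at the right time. If instead some thresholds reach 1, one of those cells fires within time $o(1)$ in probability, because the number of steps per unit time diverges. Its spike makes the others eligible.

During the next $B'$ steps, an unfired cell that has received total weight $W$ has
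$$1+W-\kappa/4-o(1)\le V_i\le1+W+o(1).$$
Hence an eligible cell fires within $B$ steps, up to the small probability above. An ineligible cell fires with probability $o(1)$. A cell that was reset $m$ steps earlier has
$$V_i-1\le\mu^m\Big(-1+\mu^{-B'}\sum_jw_{ij}\Big)<0,$$
so it cannot fire again.

The burst therefore has the right members and ends within $B'$ steps. Afterwards $V_i-1$ shrinks by a factor $\mu$ per step, while thresholds move by $O(1/\tau)$. No further spike occurs before the next seed. ∎

### B. Firing rates

Let $Q_i(s,t]$ count the inputs to cell $i$, and put $M=(\log2)/b$. A spike that is not an input requires $\theta_i<2$, that is, $z_i<M$. Looking back to the last such spike gives
$$z_i(t)\le M+1+\sup_{0\le s\le t}\big(Q_i(s,t]-(t-s)\big). \tag{5}$$
Also $z_i(t)\ge\max\{0,\,Q_i(0,t]-t\}$. The law of large numbers gives $z_i(t)/t\to(\lambda_i-1)_+$, and (4) proves Proposition 1. ∎

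### C. Regularity of the inputs

Sections C and D prove Theorem 2. They use envelope bounds of the kind familiar from queueing theory (Loynes, 1962; Cruz, 1991).

Write $[k]=\{1,\dots,k\}$. For $i\ge1$ and $S\subseteq[N]\setminus\{i\}$, put
$$\ell_i(S)=\frac1b\log\Big(1+w_{i0}+\sum_{j\in S}w_{ij}\Big).$$
Once cell 0 and the set $S$ have fired, cell $i$ is eligible exactly when $z_i<\ell_i(S)$. Define
$$D=\frac{w}{2b},\qquad\delta=\frac\Delta4,\qquad\eta=4h,\qquad \Lambda=\sum_{i\ge1}\lambda_i .$$
Then $D\le\ell_i(S)\le M$, and adding a cell to $S$ raises $\ell_i(S)$ by at least $D$. The choice of $h$ gives $D\ge4N\eta$.

Call the network *primed* when $z_i<\ell_i(\emptyset)$ for some $i\ge1$. Let $Y$ count the weak inputs that arrive when it is primed, and let $Z$ count the inputs to cell 0 that do so.

**Lemma 6.** *With probability at least $1-p$, the following hold for every interval $(s,s']\subseteq[t-T,t+T]$, whose length we denote by $l$:*

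- *(E1) $Q_i-Q_j\le h-2\delta l$ for $1\le i<j\le N$;*
- *(E2) $Q_i-l\le h-2\delta l$ for $i\ge1$;*
- *(E3) $Q_0\ge2l-h$;*
- *(E4) $Y\le h+\delta Z$.*

*On the same event, $0\le z_i\le2M$ throughout the window for all $i\ge1$.*

*Proof.* Each claim bounds by $h$ the increments of a process $f$, respectively
$$Q_i-Q_j+2\delta s,\qquad Q_i-(1-2\delta)s,\qquad 2s-Q_0,\qquad Y-\delta Z.$$
Take $\gamma=\varepsilon/4$, except for (E3), where $\gamma=\nu/4\ge8$. We check that $e^{\gamma f}$ is a supermartingale, using $e^x\le1+x+x^2$ for $|x|\le1$. Its relative drift is at most
$$\begin{aligned}
\text{(E1)}\quad&-\gamma\Delta+2\gamma^2\lambda_N+\gamma\Delta/2=0,\\
\text{(E2)}\quad&\gamma\,(5/8-1+1/4)<0,\\
\text{(E3)}\quad&\nu/2-\nu(1-e^{-\gamma})<0,\\
\text{(E4)}\quad&(2\gamma\Lambda-\nu\gamma\delta/2)\,\mathbf 1_{\rm primed}\le0 .
\end{aligned}$$
The last line uses $\nu\ge16N/\varepsilon\ge4\Lambda/\delta$. After any stopping time, $f$ therefore ever rises by $x$ with probability at most $e^{-\gamma x}$.

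In (E1) and (E3), $f$ is nondecreasing between downward jumps. It suffices to start at such a jump or at the start of the window. The union bounds are
$$\tfrac12N^2(1+2\lambda_NT)\,e^{-\varepsilon h/4}\qquad\text{and}\qquad(1+2\nu T)\,e^{-\nu h/4}.$$

In (E2) and (E4), $f$ is nonincreasing between upward jumps. It suffices to start at such a jump and use $x=h-1$. These two claims together cost at most $8\Lambda Te^{-\varepsilon h/4}$.

Finally, apply the bound for (E2) in reversed time. By (5), $z_i(t-T)\le M+1+h$ for all $i\ge1$, except with probability $Ne^{-\varepsilon h/4}$. Then (E2) gives $z_i\le M+1+2h\le2M$ on the window.

Since $N\ge2$ and $\lambda_NT\ge1$, these probabilities sum to at most $p$. ∎

### D. Construction of the ladder

We now argue deterministically on the event of Lemma 6. Put $T_1=4M/\delta$.

**Lemma 7.** *Let $c\ge-M$ and $f(s_0)\le3M$. Suppose that $f\le c+1$ immediately after each of finitely many exceptional times. Suppose also that, from $s_0$ on, $f$ increases by at most $3h-\delta l$ over any interval of length $l$ without an exceptional time. Then $f\le c+\eta$ from time $s_0+T_1$ on.*

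*Proof.* Look back to the last exceptional time, which gives $f\le c+1+3h\le c+\eta$. If there is none, then $f\le3M+3h-\delta T_1\le c+\eta$. ∎

Each use of this lemma costs time $T_1$, and its conclusion persists to the end of the window. We call an avalanche *driven* if its seed is an input to cell 0.

**Other avalanches are a small perturbation.** By (E3), $z_0\ge M$ after time $T_1$, so cell 0 then fires only on its inputs.

Apply Lemma 7 to $f=\ell_j(\emptyset)-z_j$ with $c=0$. The exceptional times are the driven avalanches that miss $j$, and (E3) bounds the increments between them. We obtain
$$z_j\ge\ell_j(\emptyset)-\eta>0\qquad(j\ge1). \tag{6}$$
In particular there are no more spontaneous seeds.

Let $m=\min_{j\ge1}(z_j-\ell_j(\emptyset))$. It decreases at unit speed, never jumps down, and is at least $-\eta$. A driven avalanche at a primed time recruits some cell, and hence every $j$ with $z_j-\ell_j(\emptyset)<D$. It therefore raises $m$ by exactly 1, to a value below 1. Thus $Z\le l+\eta+1$ on any interval of length $l$, and (E4) gives $Y\le2h+\delta l$.

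Since $w_{ij}\le w_{i0}$, a weak input recruits nobody unless the network is primed. Let $\xi_i$ count the spikes of cell $i$ outside driven avalanches. Then $Q_i\le\xi_i\le Q_i+Y$ on every interval, so (E1) and (E2) give
$$\xi_i-\xi_j\le3h-\delta l\quad(i<j),\qquad\qquad\xi_i-l\le3h-\delta l. \tag{7}$$

**Induction on the rungs.** For $k=1,\dots,N$ in turn, we establish
$$-(2k-1)\eta\le z_k-\ell_k([k-1])\le\eta,\qquad z_j\ge\ell_j([k-1])\ \text{ for all }j>k. \tag{8}$$
Suppose that (8) holds for all smaller indices. A driven avalanche then recruits $1,2,\dots$ one at a time, and it reaches a cell $j\ge k$ only after all of $[k-1]$. For $j\ge k$, put $g_j=z_j-\ell_j([k-1])\in[-M,2M]$.

*Step 1: a floor.* We claim that $g_j\ge-(2k-1)\eta$ for all $j\ge k$. For $k=1$ this is (6). For $k\ge2$, take
$$f=z_{k-1}-\ell_{k-1}([k-2])-g_j .$$
The exceptional times are the driven avalanches that contain $k-1$ but not $j$. After one of them $g_j\ge0$, so $f\le\eta$. Between them, (7) bounds the increments. Lemma 7 gives $f\le2\eta$, and (8) for $k-1$ proves the claim.

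*Step 2: cell $k$ moves to the front.* Suppose that $g_k\le U$ from some time on, where $U\ge\eta$. Initially we may take $U=2M$.

For $j>k$, a driven avalanche that contains $k$ but not $j$ contains $[k]$, so it leaves $g_j\ge D$. Taking these avalanches as exceptional times, (7) and Lemma 7 give
$$g_k-g_j\le U-D+\eta\qquad(j>k). \tag{9}$$

In a driven avalanche that contains $k$, the first recruited cell $j\ge k$ has $g_j<0$. By (9), $g_k\le\max\{0,\,U-D+\eta\}$ just before that avalanche. Take these avalanches as the exceptional times for $f=g_k$. The second inequality in (7) and Lemma 7 give
$$g_k\le\max\{\eta,\ U-D+2\eta\}.$$
Each round thus lowers $U$ by at least $D/2$ until it reaches $\eta$. This takes at most $4M/D+1$ rounds.

*Step 3: the other cells fall behind.* Apply (9) once more, with $U=\eta$. By Step 1,
$$g_j\ge g_k+D-2\eta\ge D-(2k+1)\eta\ge0\qquad(j>k).$$
This proves (8).

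**Conclusion.** Each rung uses Lemma 7 at most $8M/D+4\le14/w$ times, because $M/D=(2\log2)/w$ and $w<1/2$. The total time is at most $14NT_1/w\le T$. Hence (8) holds for all $k$ throughout $[t,t+T]$.

It follows that $|\log\theta_k-\log\theta_k^*|\le8Nhb=\sigma w/4$. Since $\theta_k^*<2$, this gives part (a). The second half of (8) gives the firing order in part (b). By (4), (7) and (8), the number of driven avalanches that reach cell $N$ is at least $\delta T-3h-16Nh>0$. Theorem 2 is proved. ∎

### E. The homogeneous network

We prove Theorem 3 with a fluid limit, a standard device for queueing networks (Dai, 1995). Put $L_m=1+mw$, and let $\theta_{(1)}\le\dots\le\theta_{(N)}$ be the ordered thresholds. In this section the network is *primed* when $\theta_{(1)}<L_1$. An avalanche is *nontrivial* if it has at least two cells.

Put $\beta=2/(N-1)$. By (2), every $k>K$ satisfies $k\ge800$, so $\beta\le2.01/N$.

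**The limit.** Take any sequence $u\to0$ and any windows of length $(T'+1)/b$. Multiply time and all spike counts by $b$.

Inputs are Poisson, and each cell seeds spontaneously at most once per unit of the original time. By (5), the initial values of $\log\theta_i$ are at most $\log2+o(1)$ in probability. The rescaled processes are therefore tight, with Lipschitz limits. Along a subsequence we may assume uniform convergence almost surely.

We use three facts about a limit.

- The number of inputs in a predictable set differs from its compensator by a martingale of variance $O(1/b)$. This vanishes after rescaling.
- A strict inequality satisfied by the limiting thresholds at some time also holds near that time for small $u$. Bounds on intensities that follow from such inequalities pass to the derivatives of the limit.
- At almost every time, a cell with $\theta_i=L_m$ has zero derivative. Likewise, $\theta_{(m)}$ has the same derivative as every cell that attains it.

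Below, $\theta$ denotes the limit, $y_i=\log\theta_i$, and statements about derivatives hold almost everywhere. Let $c_i$ be the rate at which cell $i$ is recruited, $a$ the rate of nontrivial avalanches, and $\pi$ the derivative of the time spent primed.

Each step shows that a bounded quantity moves at a speed bounded away from zero until it meets a bound. The bound then holds from a time depending only on $N$, $w$ and the $\lambda_i$. We take $T'$ larger than the sum of these times.

**Step 1: the lowest threshold.** A cell with $\theta_i<L_1$ is recruited by every other seed, so $y_i'\ge(N-1)\lambda_1-1\ge1$. Eventually all thresholds are at least $L_1$. There are then no spontaneous seeds, and
$$y_i'=c_i+\lambda_i-1. \tag{10}$$
If $\theta_{(m)}>L_m$, no cell above $L_m$ can be recruited, so each such cell has $y_i'\le-1/2$. Eventually
$$\theta_{(1)}=L_1,\qquad\theta_{(m)}\le L_m\quad\text{for all }m. \tag{11}$$

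A lowest cell $i$ belongs to every nontrivial avalanche, and $c_i=1-\lambda_i$. Hence $1/2\le a\le1$.

An input seeds a nontrivial avalanche only at primed times. At such times every seed does so, except possibly the currently lowest cell. Therefore $(N-1)\lambda_1\pi\le a\le2N\lambda_1\pi$, and
$$\pi\le\tfrac12,\qquad\lambda_N\pi\le\beta,\qquad\lambda_1\pi\ge\frac1{4N},\qquad a\le1-\lambda_1+\beta. \tag{12}$$
The second bound says that each cell seeds nontrivial avalanches at rate at most $\beta$. The last follows from it, since $a\le c_i+\beta$ for a lowest cell $i$.

**Step 2: coarse order.** If $\theta_j<\theta_i+w$, every avalanche that recruits $i$ contains $j$. Then $c_j\ge c_i-\beta$, so $y_j'-y_i'\ge\lambda_j-\lambda_i-\beta$. This applies whenever $y_j-y_i\le w/4$. Eventually
$$\lambda_j>\lambda_i+\beta\quad\Longrightarrow\quad\theta_j>\theta_i. \tag{13}$$
In particular, a cell that attains $\theta_{(m)}$ has input rate at most $\lambda_m+\beta$.

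**Step 3: a ceiling.** Suppose $\theta_{(m+1)}>L_m$. Let $j$ be a cell of rank $m+1$, and let $S$ consist of the $m$ cells ranked below it.

A seed in $S$ recruits nobody outside $S$. Yet at primed times, at least $m-1$ of these seeds give nontrivial avalanches. So $c_j\le a-(m-1)\lambda_1\pi$. By (2), (10), (12) and (13),
$$y_j'\le\frac{m+1}{8N}+2\beta-\frac{m-1}{4N},$$
which is negative for $m\ge36$. Eventually
$$\theta_{(m+1)}\le L_m\qquad(m\ge36). \tag{14}$$

**Step 4: comparing two cells.** For $i<j$, call $m$ a *gate between $i$ and $j$* if
$$\theta_i\le\theta_{(m)},\qquad\theta_{(m+1)}\ge L_m,\qquad\theta_j\ge L_m .$$
We claim that if there is no gate, then
$$y_j'-y_i'\ge(\lambda_j-\lambda_i)(1-\pi)\ge\Delta/2. \tag{15}$$

Absence of a gate is an open condition, so we may argue before taking the limit. Suppose that an avalanche seeded by a third cell contains $i$ but not $j$. Its size would be a gate. Such seeds therefore never decrease $n_j-n_i$.

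For the remaining seeds, remove $i$ and $j$. Let $m$ be the size of the avalanche that one extra seed would produce among the other cells, counting that seed. Seed $j$ recruits $i$ exactly when $\theta_i<L_m$, and seed $i$ recruits $j$ exactly when $\theta_j<L_m$.

If $\theta_i<L_m\le\theta_j$, exactly $m$ cells lie below $L_m$, and $m$ would be a gate. Hence the drift of $n_j-n_i$ is at least
$$\lambda_j\mathbf 1_{\theta_i\ge L_m}-\lambda_i\mathbf 1_{\theta_j\ge L_m}\ \ge\ (\lambda_j-\lambda_i)\,\mathbf 1_{\theta_i\ge L_m}.$$
At unprimed times $m=1$ and the last indicator is 1. This proves (15).

**Step 5: exact order.** Let $j>K$ and $i<j$. If $\lambda_j>\lambda_i+\beta$, the two cells are ordered by (13).

Otherwise $\lambda_i\ge\lambda_1+100/N-\beta>\lambda_{36}+\beta$, so cells $1,\dots,36$ lie strictly below $i$. Any gate between $i$ and $j$ then has $m\ge37$, and (14) gives $\theta_i\le L_{m-1}\le\theta_j-w$. So (15) applies whenever $\theta_j<\theta_i+w$, and eventually $\theta_j>\theta_i$.

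Consequently every cell $k>K$ has rank $k$, without ties. By (14), $\theta_k\le L_{k-1}$.

**Step 6: each cell climbs to its rung.** Suppose $k>K$ and $\theta_k<L_{k-1}$. Let $m_0$ be the largest $m\le k-2$ with $\theta_{(m+1)}\ge L_m$. It exists, since $m=1$ qualifies.

*Case $m_0\ge37$.* By (14), a cell $i<k$ of rank $m_0+1$ has $\theta_i=L_{m_0}>\theta_{(m_0)}$, and so $y_i'=0$. A gate between $i$ and $k$ would satisfy $m_0<m\le k-2$, contradicting the choice of $m_0$. By (15), $y_k'\ge\Delta/2$.

*Case $m_0\le36$.* Every avalanche that misses $k$ has some size $m\le m_0\le36$. Suppose that its seed is not among the 36 currently lowest cells. Then one of the lowest $m$ cells is left unfired, so $\theta_{(m)}\ge L_m$. By (11), its size is at most $m_1$, the largest $m\le36$ with $\theta_{(m)}=L_m$.

Let $i$ attain $\theta_{(m_1)}$. Then $c_i=1-\lambda_i$, and every avalanche that recruits $i$ has size greater than $m_1$. Such an avalanche also recruits $k$, unless its seed is $k$ or one of the 36 lowest cells. By (12), $c_k\ge1-\lambda_i-37\beta$. Since $\lambda_i\le\lambda_{36}+\beta$,
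$$y_k'\ge\lambda_k-\lambda_{36}-38\beta\ge\frac{100-4.5-77}{N}>0 .$$

In both cases $\theta_k$ rises at a speed bounded below. Eventually $\theta_k=L_{k-1}$ for every $k>K$. This holds for every subsequential limit, which proves part (a).

For part (b), $\theta_k>L_{k-2}$ means that cell $k$ needs at least $k-1$ earlier spikes. If the seed has index below $k$, consider the first recruited cell of index at least $k$. At most $k-1$ spikes precede it. It must therefore be $k$ itself, after all of $1,\dots,k-1$. Finally $c_N=1-\lambda_N>0$, and every avalanche that recruits cell $N$ is complete. Theorem 3 is proved. ∎

### F. Information, variance and speed

We prove the three parts of Corollary 4.

**(a)** Under Theorem 2 the observed order determines the permutation with probability at least $1-p$. Fano's inequality gives the bound.

Under Theorem 3, we count the rankings compatible with an observed complete avalanche. There are at most $N$ choices for the rank of the seed. Assign the other ranks $k=N,N-1,\dots,K+1$ in turn. Rank $k$ must occupy one of the positions $k,\dots,N$, and at most two of these are still free. There are then at most $K!$ choices for the rest. With probability tending to 1, the true ranking lies in this list of at most $2^NN\,K!$ candidates. The list form of Fano's inequality gives the bound.

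With constant thresholds, an avalanche depends on the stimulus only through its seed, which takes at most $N+1$ values.

**(b)** Let $A_i$ count the driven avalanches in $[t,t+T]$ that contain $i$. The patterns are nested, so $i$ and $j$ fire together $\min(A_i,A_j)$ times. No list with the same counts has more coincidences. The mean of a linear readout is fixed by the $A_i$. When its coefficients are nonnegative, its second moment increases with the coincidences. This proves maximality.

Now take $\sigma=\sqrt b$, so that $p\to0$ and $h/T\to0$. By (4) and (8), $A_k=T-\xi_k+o(T)$. The martingale $Y-(\Lambda/\nu)Z$ has variance $O(T)$, and $Z\le T+\eta+1$. Hence $Y/T\le\Lambda/\nu+o(1)$ in probability, and
$$1-\lambda_k-\Lambda/\nu-o(1)\ \le\ A_k/T\ \le\ 1-\lambda_k+o(1).$$
The pattern $\{1,\dots,k\}$ occurs $A_k-A_{k+1}$ times, with $A_{N+1}=0$.

**(c)** We may assume $\lambda_1>0$. Exchange two rates that differ by $\Delta$. Over a time $t$, the relative entropy between the two input laws is at most $t\Delta^2/\lambda_1$. For any test between two laws of relative entropy $H$, the two error probabilities sum to at least $\tfrac12e^{-H}$ (Tsybakov, 2009, Lemma 2.6). This gives the lower bound.

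For the network, take $\sigma=1$ and $1/b=256N\log(1/q)/(w\varepsilon)$. Then $e^{-\varepsilon h/4}=q^2$, so $p\le q$ for small $q$. A correctly ordered complete avalanche occurs by time $2T$, which is an absolute constant times $(N/w)^2\lambda_N\Delta^{-2}\log(1/q)$. ∎
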